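# The compression exponent of sparse sensing matrices under the quasi-Newton hard thresholding guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Wang proved that quasi-Newton hard thresholding pursuit (QNHTP) stably recovers $s$-sparse signals when the $m\times N$ sensing matrix has spectral norm below one and a small restricted isometry constant. Its search direction uses only matrix–vector products, so it is cheap for sparse matrices. We study how many measurements a sparse matrix can save under these hypotheses. Let $D\ge2$ and $0<\delta\le1/2$, and consider matrices of norm below one with at most $DN$ nonzero entries and $\delta_t\le\delta$. For $N\ge(t/\delta)^C$, the largest possible value of $1-m/N$ is $\exp(-\Theta(\Psi))$, where

$$\Psi=\ln\frac1\delta+\min\left\{\frac{\ln(1/\delta)\ln t}{\ln D},\ \sqrt{\ln(1/\delta)\ln t}\right\}$$

and all constants are absolute. The matching matrices are explicit. In particular, for fixed $D$ and $\delta$ the optimal saving in this range is $N\exp(-\Theta(\sqrt{\ln t}))$ measurements. An upper bound of the same form in $s$ and $D$ holds for every algorithm with a uniform $\ell_2$ error estimate and a fixed noise constant, provided that the matrix does not expand $s$-sparse vectors.

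2020 *Mathematics Subject Classification*. Primary 94A12; Secondary 65F50, 15A69, 41A10.

*Keywords*. Compressed sensing; hard thresholding pursuit; sparse sensing matrix; restricted isometry constant; Neumann series; tensor product.

## 1. Introduction

Compressed sensing [5, 9] deals with the recovery of an $s$-sparse signal $\mathbf x\in\mathbb R^N$ from $m<N$ noisy measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf e. \tag{1}$$

Iterative hard thresholding [3] moves along a search direction $\mathbf d_k$ and applies the operator $\mathcal H_s$, which keeps $s$ entries of largest modulus. Hard thresholding pursuit [11] adds a least squares step:

$$\overline{\mathbf x}_k=\mathcal H_s(\mathbf x_k+\mu\mathbf d_k),\qquad \mathbf x_{k+1}=\arg\min\{\|\mathbf y-\mathbf A\mathbf z\|_2:\operatorname{supp}(\mathbf z)\subseteq\operatorname{supp}(\overline{\mathbf x}_k)\}. \tag{2}$$

Both methods use $\mathbf d_k=\mathbf A^T(\mathbf y-\mathbf A\mathbf x_k)$. Meng and Zhao [18] multiplied this direction by a regularized inverse of $\mathbf A^T\mathbf A$. Jing, Zhou and Qi [16] avoided inversion by keeping two terms of the Neumann series $\sum_i(\mathbf I-\mathbf A^T\mathbf A)^i$, which gives

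$$\mathbf d_k=(2\mathbf I-\mathbf A^T\mathbf A)\mathbf A^T(\mathbf y-\mathbf A\mathbf x_k). \tag{3}$$

The scheme (2) with the direction (3) is the QNHTP algorithm of Xie and Wang [20]. They showed that if

$$\|\mathbf A\|_2<1\quad\text{and}\quad\delta_{3s}<\varphi(\mu), \tag{4}$$

where $\delta_{3s}$ is the restricted isometry constant (RIC) and $\varphi(\mu)\le\varphi(1)\approx0.2952$, then

$$\|\mathbf x_k-\mathbf x\|_2\le\rho^k\|\mathbf x_0-\mathbf x\|_2+\tau\|\mathbf e\|_2 \tag{5}$$

with constants $\rho<1$ and $\tau$. They left the restriction on $\mathbf A$ for future study.

This restriction changes the nature of the problem. If $\|\mathbf A\|_2<1$ and $\delta_1\le\delta$, then $(1-\delta)N\le\|\mathbf A\|_F^2\le m$; a similar count appears in [7]. So (4) forces $m>0.7N$, and the quantity to study is the *saving*

$$\beta(\mathbf A)=1-m/N.$$

The attraction of (3) is its cost. If $\mathbf A$ has at most $DN$ nonzero entries, the direction takes $O(DN)$ operations. We ask how large the saving can be at this cost. We also ask whether a larger $\varphi$, a weaker norm restriction or a different algorithm could increase it.

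The earlier results known to us do not answer these questions. Chandar [6] proved that a bounded RIC of order $t$ requires $\Omega(\min\{t,N/m\})$ nonzero entries in some column. Nelson and Nguyễn [19] obtained stronger bounds for $m<N/(64\log^3N)$. Neither result is informative when $m$ is close to $N$.

The closest work is by Guruswami, Manohar and Mosheiff. They showed that random sparse biregular matrices are not restricted isometries of order proportional to $N$ [13]. They then proved that every restricted isometry with $t=\Theta(N)$ and constant saving has many rows with $\Omega(\log N)$ nonzero entries [14]. On the constructive side, Guruswami, Lee and Wigderson [12] and Indyk and Szarek [15] obtained well-spread subspaces as kernels of matrices with $N^\epsilon$ nonzero entries per row, the latter by tensor products. Those results concern the kernel, whereas (4) requires the sparse matrix itself to be nearly isometric on sparse vectors.

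For $w\ge0$ and $D\ge2$, write

$$\Phi(w,D)=\min\left\{\frac{w}{\ln D},\sqrt w\right\}.$$

Our results are the following.

- For $0<\delta\le1/2$, $D\ge2$ and $N\ge(t/\delta)^C$, consider matrices with norm below one, at most $DN$ nonzero entries and $\delta_t\le\delta$. Their largest saving is $\exp(-\Theta(\Psi))$, where $\Psi=\ln(1/\delta)+\Phi(\ln(1/\delta)\ln t,D)$. Thus the order of the exponent is determined simultaneously in $t$, $D$ and $\delta$. (see Theorem 3.1)

- For $\delta=1-\tau^{-2}$ with $\tau\ge8$, and for sufficiently large $N$, we determine the optimal value of $\ln(10/\beta)$ up to a factor $O(\ln\tau)$. (see Theorem 3.3)

- For a fixed admissible stepsize and $N$ at least a fixed power of $s$, the guarantee of [20] is compatible with a saving $\exp(-O(1+\Phi(\ln s,D)))$. If $\mathbf A$ does not expand $s$-sparse vectors, no algorithm satisfying (5) with a fixed $\tau$ allows a saving above $10\exp(-\Omega(\Phi(\ln s,D)))$. (see Corollary 3.4)

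The Neumann series behind (3) is used in both directions. Its terms fix the kernel of $\mathbf A$ and have sparse columns, which limits the dimension of the kernel. In the construction, a truncation of its square root turns a matrix with a constant RIC into one with an arbitrarily small RIC.

Section 2 fixes the notation and proves the technical lemmas. Section 3 contains the main results and a comparison with earlier work. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

Bold lowercase and uppercase letters stand for real vectors and matrices. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The numbers of nonzero entries of $\mathbf x$ and $\mathbf A$ are $\|\mathbf x\|_0$ and $\operatorname{nnz}(\mathbf A)$. For an integer $t\ge1$, let $\Sigma_t=\{\mathbf x:\|\mathbf x\|_0\le t\}$. The coordinate vectors are $\mathbf e_i$, and $[n]=\{1,\dots,n\}$.

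For an $n\times n$ matrix $\mathbf Z$ and $i\in[\ell]$, put $\mathbf Z^{(i)}=\mathbf I^{\otimes(i-1)}\otimes\mathbf Z\otimes\mathbf I^{\otimes(\ell-i)}$. Its rows and columns are indexed by $[n]^\ell$. When $b$ is a power of two, $\mathbf H_b$ is the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm b^{-1/2}$.

The letter $C$ denotes absolute constants. We use two immediate properties of $\Phi$:

$$\Phi(w,D)\big(\Phi(w,D)+\ln D\big)\ge w, \tag{6}$$

$$w\le a\lambda\max\{\lambda,\ln D\}\ \Longrightarrow\ \Phi(w,D)\le a\lambda\qquad(a\ge1,\ \lambda>0). \tag{7}$$

### 2.2. Technical lemmas

**Definition 2.1** ([5]). *The RIC $\delta_t=\delta_t(\mathbf A)$ is the least $\delta\ge0$ such that $\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $\mathbf x\in\Sigma_t$.*

We mostly work with the normalized condition

$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le\|\mathbf x\|_2^2\qquad(\mathbf x\in\Sigma_t). \tag{8}$$

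It holds if $\|\mathbf A\|_2\le1$ and $\delta_t\le\delta$, but it does not require $\|\mathbf A\|_2\le1$. Indeed, every matrix with $\delta_t<1$ satisfies (8) with $\delta=2\delta_t/(1+\delta_t)$ after division by $\sqrt{1+\delta_t}$.

We first recall the guarantee for QNHTP.

**Lemma 2.2** ([20, Theorem 3.1 and Remark 3.2]). *Let $(3-\sqrt5)/2<\mu<(1+\sqrt5)/2$, and put*

$$\varphi(\mu)=\frac{\sqrt{(18-6\sqrt5)\mu^2+(12-4\sqrt5)\mu+8-4\sqrt5}-4\mu|1-\mu|}{8\mu^2+3-\sqrt5}\in(0,1).$$

*Under (4), QNHTP satisfies (5) for all $\mathbf x,\mathbf x_0\in\Sigma_s$ and all $\mathbf e$, with*

$$\rho=\frac{\sqrt5+1}{2}\cdot\frac{|1-\mu|+2\mu\delta_{3s}}{\sqrt{1-\delta_{2s}^2}}<1,\qquad \tau=\frac{(\sqrt5+1)\mu\sqrt{1-\delta_{2s}}+\sqrt{1+\delta_s}}{(1-\delta_{2s})(1-\rho)}.$$

**Remark 2.3.** The hypothesis $\|\mathbf A\|_2<1$ is not displayed in the theorem of [20], but it is used in Lemmas 2.7 and 2.8 of that paper. The printed proof of the first of these replaces $\mathbf A\mathbf A^T$ by $\mathbf A_S\mathbf A_S^T$, which is not justified. The lemma is nevertheless true. The matrix $\mathbf E=\mathbf I-\mathbf A^T\mathbf A$ satisfies $\mathbf 0\preceq\mathbf E-\mathbf E^2\preceq\mathbf E$. Hence every $t\times t$ principal submatrix of $(\mathbf I-\mathbf A^T\mathbf A)\mathbf A^T\mathbf A$ has norm at most $\delta_t$, which is the required estimate.

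The next three lemmas bound the saving from above. Two ideas in them come from [14]: testing $\mathbf A$ on a function of $\mathbf A^T\mathbf A$ applied to $\mathbf e_i$, and separating off dense rows and columns. The function used there is an exponential. Combining Chebyshev polynomials with sparsity is classical; see [8].

**Lemma 2.4.** *Let $\mathbf E$ be symmetric, with $|\{i\}\cup\operatorname{supp}(\mathbf E\mathbf e_i)|\le\Delta$ for all $i$ and $0\le\langle\mathbf x,\mathbf E\mathbf x\rangle\le\kappa\|\mathbf x\|_2^2$ on $\Sigma_t$. Let $p$ be a real polynomial of degree at most $k$, let $\|\mathbf v\|_0\Delta^k\le t$, and put $\mathbf w=p(\mathbf E)\mathbf v$. Then $\|\mathbf w\|_0\le\|\mathbf v\|_0\Delta^k$, and every affine function $f$ satisfies*

$$\langle\mathbf w,f(\mathbf E)\mathbf w\rangle\le\|\mathbf v\|_2^2\max_{0\le z\le\kappa}f(z)p(z)^2.$$

*Proof.* Put $\Omega_0=\operatorname{supp}(\mathbf v)$ and $\Omega_{h+1}=\bigcup_{i\in\Omega_h}(\{i\}\cup\operatorname{supp}(\mathbf E\mathbf e_i))$. Then $|\Omega_k|\le\|\mathbf v\|_0\Delta^k\le t$, and $\mathbf E^h\mathbf v$ is supported in $\Omega_k$ for $h\le k$.

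Let $\mathbf E'$ agree with $\mathbf E$ on $\Omega_k\times\Omega_k$ and vanish elsewhere. Then $\mathbf 0\preceq\mathbf E'\preceq\kappa\mathbf I$ and $\mathbf w=p(\mathbf E')\mathbf v$. Since $f$ is affine and $\mathbf w$ is supported in $\Omega_k$,

$$\langle\mathbf w,f(\mathbf E)\mathbf w\rangle=\langle\mathbf v,f(\mathbf E')p(\mathbf E')^2\mathbf v\rangle.$$

The spectral theorem gives the claim. □

**Lemma 2.5.** *Let $0<\delta<1$, $\gamma=\sqrt\delta$ and $\theta=\operatorname{arcosh}(\delta^{-1/2})$. For each $k\ge1$ there is a polynomial $p$ of degree $k$ with $p(1)=1$ such that, for $0\le z\le1$,*

$$|p(z)|\le1\quad\text{and}\quad(\gamma-z)p(z)^2\le\frac{\gamma-\delta}{\sinh^2(k\theta)}.$$

*Proof.* Let $T_i$ be the Chebyshev polynomials of the first kind. Set

$$W(z)=1+2\sum_{i=1}^kT_i(2z/\gamma-1),\qquad p=W/W(1).$$

For $z\in[0,1]$ we have $|T_i(2z/\gamma-1)|\le T_i(2/\gamma-1)$, so $|p(z)|\le1$.

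If $z=\gamma\cos^2\phi$, the formula for the Dirichlet kernel gives $(\gamma-z)W(z)^2=\gamma\sin^2((2k+1)\phi)$. For $z\ge\gamma$ the left side is nonpositive. Hence $(\gamma-z)W(z)^2\le\gamma$ on $[0,1]$.

Define $\omega>0$ by $\cosh^2\omega=1/\gamma$. Then $\cosh2\omega=2/\gamma-1\ge1/\gamma=\cosh\theta$, so

$$W(1)=\frac{\sinh((2k+1)\omega)}{\sinh\omega}\ge\frac{\sinh(2k\omega)}{\tanh\omega}\ge\frac{\sinh(k\theta)}{\sqrt{1-\gamma}}.$$

The result follows because $\gamma(1-\gamma)=\gamma-\delta$. □

**Lemma 2.6.** *Let $\mathbf A\in\mathbb R^{m\times N}$ satisfy (8) with $0<\delta<1$. Suppose that $\operatorname{nnz}(\mathbf A)\le DN$ and $\beta=\beta(\mathbf A)>0$. Then, with $\theta=\operatorname{arcosh}(\delta^{-1/2})$,*

$$\ln t\le\left(5+\frac2\theta\ln\frac{10}\beta\right)\ln\frac{9D}{\beta\sqrt\delta\,(1-\delta)}. \tag{9}$$

*Proof.* No column vanishes, so $D\ge1$. Put $\gamma=\sqrt\delta$ and $g=\gamma-\delta$, so that $\sqrt\delta(1-\delta)/2\le g<1$. Let

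$$d=\left\lceil\frac{4D}{\beta g}\right\rceil\le\frac{9D}{\beta\sqrt\delta\,(1-\delta)}.$$

We claim that every integer $k\ge1$ with $d^{4k+1}\le t$ satisfies

$$\sinh^2(k\theta)\le2/\beta. \tag{10}$$

Delete the columns with more than $d$ nonzero entries. There are at most $DN/d\le\beta N/4$ of them. The remaining matrix $\mathbf A'$ satisfies (8), and its kernel has dimension at least $3\beta N/4$. Let $\mathbf L$ consist of the rows of $\mathbf A'$ with at most $d$ nonzero entries, and let $\mathbf R$ consist of the other rows.

Lemma 2.4 applies to $\mathbf E=\mathbf I-\mathbf L^T\mathbf L$ with $\Delta=d^2$ and $\kappa=1$. Put $\mathbf P=p(\mathbf E)$, with $p$ from Lemma 2.5. Since $\mathbf P$ fixes every vector of $\ker\mathbf A'$,

$$\|\mathbf P\|_F^2\ge3\beta N/4. \tag{11}$$

By Lemmas 2.4 and 2.5, each column $\mathbf w$ of $\mathbf P$ satisfies

$$\|\mathbf w\|_0\le d^{2k},\qquad\|\mathbf w\|_2\le1,\qquad\langle\mathbf w,(\gamma\mathbf I-\mathbf E)\mathbf w\rangle\le\frac g{\sinh^2(k\theta)}. \tag{12}$$

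The lower bound in (8) gives $\langle\mathbf w,(\mathbf E-\delta\mathbf I)\mathbf w\rangle\le\|\mathbf R\mathbf w\|_2^2$. Adding this to the last inequality in (12) and summing over the columns yields

$$g\|\mathbf P\|_F^2\le\frac{gN}{\sinh^2(k\theta)}+\|\mathbf R\mathbf P\|_F^2. \tag{13}$$

We next estimate the last term. By (12), the columns of the symmetric matrix $\mathbf P$ have $\ell_1$ norm at most $d^k$. Hence $\|\mathbf P\|_2\le d^k$. Let $\mathbf a^T$ be a row of $\mathbf R$, and let $h=\|\mathbf a\|_0>d$. Any restriction $\mathbf a'$ of $\mathbf a$ to at most $t$ coordinates has norm at most one, because

$$\|\mathbf a'\|_2^2=\langle\mathbf a,\mathbf a'\rangle\le\|\mathbf A'\mathbf a'\|_2\le\|\mathbf a'\|_2.$$

There are two cases.

- If $h\le d^{2k+1}$, then $hd^{2k}\le t$, and Lemma 2.4 gives $\|\mathbf P\mathbf a\|_2^2\le\|\mathbf a\|_2^2\le1\le h/d$.
- If $h>d^{2k+1}$, comparison with the $d^{2k+1}$ largest entries gives $\|\mathbf a\|_2^2\le h/d^{2k+1}$. Thus $\|\mathbf P\mathbf a\|_2^2\le d^{2k}\|\mathbf a\|_2^2\le h/d$.

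Summing over the rows of $\mathbf R$, we obtain

$$\|\mathbf R\mathbf P\|_F^2\le DN/d\le g\beta N/4. \tag{14}$$

Substituting (11) and (14) into (13) proves (10).

Finally, $\operatorname{arsinh}\sqrt{2/\beta}\le\ln\big((\sqrt2+\sqrt3)/\sqrt\beta\big)\le\frac12\ln(10/\beta)$. So (10) fails for $k=\lfloor\ln(10/\beta)/(2\theta)\rfloor+1$. For this $k$ we must have $t<d^{4k+1}$, which gives (9). □

The remaining three lemmas serve the construction. The first is the graded tensor product, familiar from index theory [1] and closely related to homological product codes [4]. We use it because it multiplies the differences $N-m$, while each of its terms changes only one position of an index.

**Lemma 2.7.** *Let $\mathbf A_0\in\mathbb R^{m_0\times N_0}$ with $m_0<N_0$, let $n=N_0+m_0$, and define*

$$\mathbf X=\begin{pmatrix}\mathbf 0&\mathbf A_0^T\\ \mathbf A_0&\mathbf 0\end{pmatrix},\quad \mathbf J=\begin{pmatrix}\mathbf I_{N_0}&\mathbf 0\\ \mathbf 0&-\mathbf I_{m_0}\end{pmatrix},\quad \mathbf Y=\frac1{\sqrt\ell}\sum_{i=1}^\ell\mathbf J^{\otimes(i-1)}\otimes\mathbf X\otimes\mathbf I^{\otimes(\ell-i)}.$$

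*Call an index in $[n]^\ell$ even or odd according as the corresponding diagonal entry of $\mathbf J^{\otimes\ell}$ is $1$ or $-1$. Then $\mathbf Y$ is symmetric, its entries between indices of equal parity vanish, and*

$$\mathbf Y^2=\frac1\ell\sum_{i=1}^\ell(\mathbf X^2)^{(i)}. \tag{15}$$

*The numbers $N_1$ and $m_1$ of even and odd indices satisfy*

$$1-\frac{m_1}{N_1}\ge\left(\frac{N_0-m_0}{N_0+m_0}\right)^\ell. \tag{16}$$

*Proof.* Symmetry is clear. Since $\mathbf X\mathbf J=-\mathbf J\mathbf X$, each summand of $\mathbf Y$ anticommutes with $\mathbf J^{\otimes\ell}$. This gives the statement on parity. Distinct summands also anticommute with each other, which gives (15). Finally, $N_1-m_1=\operatorname{tr}\mathbf J^{\otimes\ell}=(N_0-m_0)^\ell$ and $N_1\le n^\ell$. □

The next lemma is a tensorized form of the uncertainty principle of Donoho and Stark [10].

**Lemma 2.8.** *Let $\mathbf\Pi$ be an $n\times n$ orthogonal projection with $2\mathbf\Pi=\mathbf F_0+\mathbf F_1$. Suppose that $\|\mathbf F_0\|_2,\|\mathbf F_1\|_2\le1$ and that the entries of $\mathbf F_1$ have modulus at most $1/r$, where $r\ge4$. Put $\mathbf M=\ell^{-1}\sum_{i=1}^\ell\mathbf\Pi^{(i)}$. If $j,h$ are positive integers and $\ell\ge h+11\ln t/\ln r$, then every unit vector $\mathbf x\in\Sigma_t$ satisfies*

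$$\langle\mathbf x,\mathbf M^j\mathbf x\rangle\le(7/8)^j+(7/8)^h.$$

*Proof.* The projections $\mathbf\Pi^{(i)}$ commute, so

$$3^{\ell\mathbf M}=(\mathbf I+2\mathbf\Pi)^{\otimes\ell}=\sum_{S\subseteq[\ell]}\mathbf Z_S.$$

Here $\mathbf Z_S$ is the tensor product with $\mathbf F_1$ in the positions of $S$ and $\mathbf I+\mathbf F_0$ elsewhere. Its norm is at most $2^{\ell-|S|}$, and its entries have modulus at most $2^{\ell-|S|}r^{-|S|}$.

Let $\epsilon=\ln4/\ln r\in(0,1]$. Since $\|\mathbf x\|_1^2\le t$ and $\min\{1,a\}\le a^\epsilon$ for $a>0$,

$$|\langle\mathbf x,\mathbf Z_S\mathbf x\rangle|\le2^{\ell-|S|}\min\{1,tr^{-|S|}\}\le t^\epsilon\,2^{\ell-|S|}4^{-|S|}.$$

Summing over $S$ gives $\langle\mathbf x,3^{\ell\mathbf M}\mathbf x\rangle\le t^\epsilon(9/4)^\ell$.

The spectrum of $\mathbf M$ lies in $[0,1]$, where $z^j\le(7/8)^j+3^{\ell(z-7/8)}$. Also $(9/4)3^{-7/8}<7/8$. Therefore

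$$\langle\mathbf x,\mathbf M^j\mathbf x\rangle\le(7/8)^j+4^{\ln t/\ln r}(7/8)^\ell.$$

The claim follows from $(8/7)^{11}>4$. □

**Lemma 2.9.** *Let $\mathbf A_1\in\mathbb R^{m_1\times N_1}$, $m_1<N_1$, satisfy $\|\mathbf A_1\|_2\le1$ and (8), and have at most $d$ nonzero entries per column. Let $D\ge2$ and $\nu=\min\{1,D/(2d)\}$. For every $N\ge N_1/\nu$ there is a matrix $\mathbf A$ with $N$ columns that satisfies $\|\mathbf A\|_2\le1$, (8), and*

$$\operatorname{nnz}(\mathbf A)\le DN,\qquad\beta(\mathbf A)\ge\frac\nu2\,\beta(\mathbf A_1).$$

*Proof.* Take a block diagonal matrix with $\lfloor\nu N/N_1\rfloor\ge\nu N/(2N_1)$ copies of $\mathbf A_1$ and an identity block on the remaining columns. It has at most $\nu dN+N\le DN$ nonzero entries, and each copy saves $N_1-m_1$ rows. The norm bound and (8) hold block by block. □

## 3. Main results

We begin with the range $\delta\le1/2$, which contains every RIC allowed by (4).

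**Theorem 3.1.** *Let $t\ge1$ be an integer, $D\ge2$ and $0<\delta\le1/2$. Put*

$$\Psi=\ln(1/\delta)+\Phi\big(\ln(1/\delta)\ln t,\ D\big).$$

*Call $\mathbf A\in\mathbb R^{m\times N}$ admissible if $\|\mathbf A\|_2<1$, $\delta_t(\mathbf A)\le\delta$ and $\operatorname{nnz}(\mathbf A)\le DN$. There is an absolute constant $C$ such that the following hold.*

*(i) Every admissible matrix satisfies $N-m\le N\exp(-\Psi/162)$.*

*(ii) For every $N\ge(t/\delta)^C$ there is an explicit admissible matrix with $N-m\ge N\exp(-C\Psi)$.*

*Proof.* Write $u=\ln(1/\delta)\ge\ln2$.

(i) We may assume that $\beta=\beta(\mathbf A)>0$. Put $\lambda=\ln(1/\beta)$. From $(1-\delta)N\le\|\mathbf A\|_F^2\le m$ we get $\lambda\ge u$. Since $\theta\ge u/2$, the two factors in (9) satisfy

$$5+\frac2\theta\ln\frac{10}\beta\le\frac{23\lambda}u,\qquad\ln\frac{9D}{\beta\sqrt\delta\,(1-\delta)}\le\ln D+\ln18+\frac32\lambda\le\ln D+6\lambda.$$

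Lemma 2.6 therefore gives $u\ln t\le161\lambda\max\{\lambda,\ln D\}$. By (7), $\Psi\le u+161\lambda\le162\lambda$.

(ii) We may assume that $D\le2t$. Otherwise we replace $D$ by $2t$, and the new value of $\Psi$ is at most $2u$, hence at most twice the old one. Set

$$j=\lceil23u\rceil,\qquad b=\text{the least power of two with }b\ge16(De^\Psi)^{1/j},\qquad\ell=j+\left\lceil\frac{22\ln t}{\ln b}\right\rceil.$$

Then $j\le25u$ and $(7/8)^j\le e^{-3u}\le\delta/4$.

*Step 1: the tensor product.* Apply Lemma 2.7 to $\mathbf A_0=2^{-1/2}(\mathbf I_b\ \ \mathbf H_b)$, so that $n=3b$. Since $\mathbf A_0\mathbf A_0^T=\mathbf I$, we have $\mathbf X^2=\mathbf I-\mathbf\Pi$ with the orthogonal projection

$$\mathbf\Pi=\frac12\begin{pmatrix}\mathbf I_b&-\mathbf H_b&\mathbf 0\\-\mathbf H_b&\mathbf I_b&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf 0\end{pmatrix}.$$

Let $\mathbf F_0$ and $\mathbf F_1$ be the diagonal and off-diagonal parts of $2\mathbf\Pi$. Lemma 2.8 applies with $r=\sqrt b\ge4$ and $h=j$. Together with (15), it gives

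$$\mathbf Y^2=\mathbf I-\mathbf M,\qquad\langle\mathbf x,\mathbf M^j\mathbf x\rangle\le\frac\delta2\|\mathbf x\|_2^2\quad(\mathbf x\in\Sigma_t). \tag{17}$$

*Step 2: reducing the RIC.* As in the orthogonalization method of Björck and Bowie [2], we truncate the series of $(1-z)^{-1/2}$:

$$Q(z)=\sum_{i=0}^{j-1}\binom{2i}{i}\left(\frac z4\right)^i.$$

The coefficients of the full series are positive, so $Q(z)^2\le1/(1-z)$ on $[0,1)$. The coefficients of $Q^2$ are nonnegative and agree with those of the Neumann series up to degree $j-1$. Hence

$$1-z^j\le(1-z)Q(z)^2\le1\qquad(0\le z\le1). \tag{18}$$

Let $\mathbf A_1\in\mathbb R^{m_1\times N_1}$ be the submatrix of $\mathbf YQ(\mathbf M)$ with odd rows and even columns. The matrix $\mathbf M$ preserves parity and $\mathbf Y$ reverses it. So, for $\mathbf x$ supported on the even indices,

$$\|\mathbf A_1\mathbf x\|_2^2=\|\mathbf YQ(\mathbf M)\mathbf x\|_2^2=\langle\mathbf x,(\mathbf I-\mathbf M)Q(\mathbf M)^2\mathbf x\rangle.$$

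By (17) and (18), $\|\mathbf A_1\|_2\le1$, and $\mathbf A_1$ satisfies (8) with $\delta/2$ in place of $\delta$. By (16), $\beta(\mathbf A_1)\ge3^{-\ell}$.

*Step 3: counting nonzero entries.* An entry of $\mathbf Y$ or $\mathbf M$ vanishes unless its two indices in $[3b]^\ell$ differ in at most one position. Since $Q$ has degree $j-1$, an entry of $\mathbf A_1$ vanishes unless its indices differ in at most $j$ positions. Each column of $\mathbf A_1$ therefore has at most

$$d=\binom\ell j(3b)^j\le2^\ell\,96^je^\Psi D \tag{19}$$

nonzero entries. Moreover, by (6),

$$\frac{\ln t}{\ln b}\le\frac{25u\ln t}{\ln D+\Psi}\le25\Psi.$$

Thus $j$ and $\ell$ are $O(\Psi)$, and $\nu=\min\{1,D/(2d)\}\ge e^{-O(\Psi)}$.

*Step 4: the final matrix.* Apply Lemma 2.9 to $\mathbf A_1$ and multiply the result by $\sqrt{1-\delta/2}$. The matrix obtained has norm below one. It is admissible because $(1-\delta/2)^2\ge1-\delta$. Its saving is at least $\nu3^{-\ell}/2\ge e^{-O(\Psi)}$.

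It remains to check the condition $N\ge N_1/\nu$. We have

$$\ln N_1\le\ell\ln(3b)\le2\ell\ln b\le4j\ln b+44\ln t\le4(j\ln32+\ln D+\Psi)+44\ln t.$$

Each of $j$, $\ln D$ and $\Psi$ is $O(u+\ln t)$. Hence $N_1/\nu\le(t/\delta)^C$ for a suitable absolute constant $C$. □

**Remark 3.2.** Fix $\delta$, and let $t$ grow with $N\ge(t/\delta)^C$. Theorem 3.1 exhibits two regimes. For $2\le D\le\exp(\sqrt{\ln t})$, the optimal saving is $\exp(-\Theta(\sqrt{\ln t}))$, so extra nonzero entries do not change the order of the exponent. For $\exp(\sqrt{\ln t})\le D\le t$, it is $\exp(-\Theta(\ln t/\ln D))$.

For bounded $D$, our matrices are diagonal on most coordinates and much denser on the rest. Some such irregularity is necessary. Suppose that an admissible matrix has at most $d$ nonzero entries in every row and column, and that $d^{2k}\le t$. Lemma 2.4, applied to $\mathbf E=\mathbf I-\mathbf A^T\mathbf A\succeq\mathbf 0$ with $\kappa=\delta$, gives

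$$N-m\le\operatorname{tr}\mathbf E^{2k+1}=\sum_i\langle\mathbf E^k\mathbf e_i,\mathbf E\,\mathbf E^k\mathbf e_i\rangle\le N\delta^{2k+1}.$$

For bounded $d$, the saving is therefore polynomially small in $t$. Already the case $k=1$ shows that (4) forces $m>0.974N$ whenever $3s\ge d^2$.

We now let $\delta$ approach one. With $\delta=1-\tau^{-2}$, condition (8) becomes

$$\tau^{-1}\|\mathbf x\|_2\le\|\mathbf A\mathbf x\|_2\le\|\mathbf x\|_2\qquad(\mathbf x\in\Sigma_t). \tag{20}$$

**Theorem 3.3.** *Let $t\ge1$ be an integer, $D\ge2$, $\tau\ge2$ and $\Lambda=\Phi(\tau^{-1}\ln t,\ \tau D)$.*

*(i) Every $\mathbf A\in\mathbb R^{m\times N}$ that satisfies (20) and $\operatorname{nnz}(\mathbf A)\le DN$ has $N-m\le10N\exp(-\Lambda/12)$.*

*(ii) If $\tau\ge8$ and $N$ is sufficiently large in terms of $t$, $D$ and $\tau$, there is an explicit such matrix with $\|\mathbf A\|_2\le1$ and $N-m\ge N\tau^{-C(1+\Lambda)}$, where $C$ is absolute.*

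*Proof.* (i) We may assume that $\beta=\beta(\mathbf A)>0$. Put $\lambda=\ln(10/\beta)>2$. In Lemma 2.6 we now have $\tanh\theta=1/\tau$, so $\theta\ge1/\tau$. Since $\delta\ge3/4$ and $D\ge2$, inequality (9) yields

$$\ln t\le(5+2\tau\lambda)\big(\lambda+2\ln(\tau D)\big)\le12\tau\lambda\max\{\lambda,\ln(\tau D)\}.$$

By (7), $\Lambda\le12\lambda$.

(ii) We use a new matrix $\mathbf A_0$, which checks the successive stages of a fast Hadamard transform. This is an instance of the clock construction in [17]. Let $q=2\lfloor\tau/8\rfloor$, so that $q$ is even and $\tau/8\le q\le\tau/4$. Let $b$ be the least power of two with $b\ge256\tau De^\Lambda$, and put

$$\mathbf V_i=\mathbf H_b^{\otimes i}\otimes\mathbf I_b^{\otimes(q-1-i)}\qquad(0\le i\le q-1).$$

These matrices are symmetric and orthogonal. The product $\mathbf V_i\mathbf V_{i'}$ has $\mathbf H_b$ in exactly $|i-i'|$ tensor positions, so its entries have modulus at most $b^{-|i-i'|/2}$. For $\mathbf v_0,\dots,\mathbf v_{q-1}\in\mathbb R^{b^{q-1}}$, define

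$$\mathbf A_0(\mathbf v_0,\dots,\mathbf v_{q-1})=\frac12\big(\mathbf v_i-\mathbf V_i\mathbf V_{i-1}\mathbf v_{i-1}\big)_{i=1}^{q-1}.$$

Each row and column of $\mathbf A_0$ has at most $b+1$ nonzero entries.

Under the substitution $\mathbf v_i=\mathbf V_i\mathbf z_i$, the $i$-th output becomes $\mathbf V_i(\mathbf z_i-\mathbf z_{i-1})/2$. So $\mathbf A_0$ is orthogonally equivalent to a direct sum of copies of half the $(q-1)\times q$ difference matrix. It has full row rank, and its singular values are $\sin(\pi i/(2q))\in[1/q,1]$ for $1\le i\le q-1$.

The orthogonal projection onto $\ker\mathbf A_0$ has blocks $\mathbf V_i\mathbf V_{i'}/q$. Extend it by zeros to a projection $\mathbf\Pi$ of the same size as the matrix $\mathbf X$ of Lemma 2.7. Then

$$q^{-2}(\mathbf I-\mathbf\Pi)\preceq\mathbf X^2\preceq\mathbf I. \tag{21}$$

Write $\mathbf\Pi=q^{-1}\sum_{a=0}^{q-1}\mathbf U_a$, where $\mathbf U_a$ consists of the blocks $\mathbf V_i\mathbf V_{i'}$ with $i'-i\equiv a\pmod q$. Each $\mathbf U_a$ has norm one. Choose $q/2$ integers $a$ in $[q/4,3q/4]$. For these values, every nonzero block has $|i-i'|\ge q/4$. Let $\mathbf F_1$ be the average of the chosen $\mathbf U_a$, and let $\mathbf F_0$ be the average of the others.

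Lemma 2.8 now applies with

$$r=b^{q/8}\ge4,\qquad j=1,\qquad h=21,\qquad\ell=21+\lceil11\ln t/\ln r\rceil.$$

Since $(7/8)^{21}<1/16$, it gives $\langle\mathbf x,\mathbf M\mathbf x\rangle\le\frac{15}{16}\|\mathbf x\|_2^2$ on $\Sigma_t$. By (15) and (21), $q^{-2}(\mathbf I-\mathbf M)\preceq\mathbf Y^2\preceq\mathbf I$. Hence the submatrix $\mathbf A_1$ of $\mathbf Y$ with odd rows and even columns has norm at most one, and

$$\|\mathbf A_1\mathbf x\|_2\ge\frac{\|\mathbf x\|_2}{4q}\ge\frac{\|\mathbf x\|_2}\tau\qquad(\mathbf x\in\Sigma_t).$$

It has at most $d=\ell(b+1)$ nonzero entries per column. By (16), $\beta(\mathbf A_1)\ge(2q-1)^{-\ell}\ge\tau^{-\ell}$.

Finally, (6) gives

$$\frac{\ln t}{\ln r}\le\frac{64\,\tau^{-1}\ln t}{\Lambda+\ln(\tau D)}\le64\Lambda.$$

Thus $\ell=O(1+\Lambda)$, and $d/D\le1024\,\ell\tau e^\Lambda\le\tau^{O(1+\Lambda)}$. Lemma 2.9 completes the proof. □

For example, take $D=2$, with $t$ large and $N$ sufficiently large. A saving of $1/(\ln t)^{O(1)}$ is then possible with $\tau=O(\ln t)$. By part (i) and (6), it is impossible with $\tau=o(\ln t/(\ln\ln t)^2)$.

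The two theorems show how far the guarantee of [20] can be improved for sparse matrices.

**Corollary 3.4.** *Let $s\ge2$ and $D\ge2$.*

*(i) For each $\mu$ in the range of Lemma 2.2 there is a constant $C_\mu$ with the following property. For every $N\ge s^{C_\mu}$, some explicit matrix with $\operatorname{nnz}(\mathbf A)\le DN$ satisfies (4) and*

$$N-m\ge N\exp\big(-C_\mu(1+\Phi(\ln s,D))\big).$$

*On this matrix, QNHTP satisfies (5) with $\rho<1$ and $\tau$ depending only on $\mu$.*

*(ii) Let $\operatorname{nnz}(\mathbf A)\le DN$ and $\|\mathbf A\mathbf x\|_2\le\|\mathbf x\|_2$ on $\Sigma_s$. Consider any deterministic algorithm whose iterates depend only on $\mathbf A$, $\mathbf y$ and a fixed $\mathbf x_0$. If it satisfies (5) for all $\mathbf x\in\Sigma_s$ and all $\mathbf e$, with $0\le\rho<1$ and $\tau\ge2$, then*

$$N-m\le10N\exp\left(-\frac{\Phi(\ln s,D)}{12\tau(1+\log_2\tau)}\right).$$

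*Proof.* (i) Apply Theorem 3.1(ii) with $t=3s$ and $\delta=\varphi(\mu)/2$. The stated bound follows from $\ln(3s)\le3\ln s$ and $\Phi(aw,D)\le a\Phi(w,D)$ for $a\ge1$. Lemma 2.2 gives (5). Its constants are bounded in terms of $\mu$, with $\rho$ bounded away from one, because $\delta_s\le\delta_{2s}\le\delta_{3s}\le\varphi(\mu)/2$.

(ii) Run the algorithm on $\mathbf y=\mathbf 0$. Applying (5) to the zero signal with zero noise shows that $\mathbf x_k\to\mathbf 0$. The same data arise from any $\mathbf x\in\Sigma_s$ with $\mathbf e=-\mathbf A\mathbf x$. Letting $k\to\infty$ in (5) therefore gives $\|\mathbf x\|_2\le\tau\|\mathbf A\mathbf x\|_2$.

So (20) holds with $t=s$. The claim follows from Theorem 3.3(i) and $\ln(\tau D)\le(1+\log_2\tau)\ln D$. □

**Remark 3.5.** Suppose that $s\to\infty$, $D=s^{o(1)}$ and $N\ge s^{C_\mu}$. Then $\Phi(\ln s,D)\to\infty$, and the exponents in the two parts of Corollary 3.4 have the same order. One may raise $\varphi$, replace $\|\mathbf A\|_2<1$ by an upper restricted isometry bound, or change the algorithm. As long as the noise constant stays bounded, none of these changes improves the exponent by more than a constant factor.

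The bound of [14] is stated for orders $t$ that are at least a fixed power of $N$, and it gives logarithmic row weights at constant saving. Lemma 2.6 applies to every order and every saving. Theorem 3.1(ii) shows that, for $\delta\le1/2$ and $N\ge(t/\delta)^C$, the resulting exponent is of the right order throughout, including when the saving tends to zero. In one respect [14] says more: it shows that many rows are far from sparse vectors, whereas we count nonzero entries exactly.

## 4. Conclusion

For $\delta\le1/2$, $D\ge2$ and $N\ge(t/\delta)^C$, we have determined the order of the compression exponent of matrices with norm below one, $\delta_t\le\delta$ and at most $DN$ nonzero entries. With $O(N)$ nonzero entries and a fixed admissible stepsize, the hypotheses of Xie and Wang allow a saving of $N\exp(-\Theta(\sqrt{\ln s}))$ measurements in this range. No guarantee of the form (5) with a bounded noise constant improves the order of this exponent for matrices that do not expand $s$-sparse vectors.

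Several questions remain. Our constants are large and far apart. The construction does not reach orders $t$ proportional to $N$, and Theorem 3.3 leaves a factor $\ln\tau$ in the exponent. The bounds concern nonzero entries and uniform $\ell_2$ stability, so they do not restrict dense matrices with fast multiplication algorithms or recovery guarantees in other norms.
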